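# A SHORT PROOF OF UPPER PAINLEVÉ-KURATOWSKI STABILITY FOR PERTURBED SET-VALUED OPTIMIZATION PROBLEMS VIA GENERAL ORDERING SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider set-valued optimization problems ordered by an improvement set $E$. Suppose that the feasible sets lie in a fixed compact set and converge in the Painlevé-Kuratowski sense, and that the objective mappings converge continuously. Wang, Shao and Peng obtained upper convergence of the weak $E$-minimal point sets and, for open $E$, of the $E$-minimal and Borwein $E$-minimal point sets. We derive all three results from one passage to the limit, without their assumption of compact values. The reduction rests on the fact that, for open $E$, Borwein $E$-minimality is ordinary minimality for the open set $\bigcup_{\lambda>0}\lambda E$. We also show that their lower convergence theorems are false as printed. For the minimal point sets we prove corrected versions under an extra compactness condition on the images. These require $E$ to be closed or, in the Borwein case, $\operatorname{cone}E$ to be closed and a domination condition to hold.

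**Key words:** *perturbed set-valued optimization problems, improvement set, Borwein minimal point, Painlevé-Kuratowski convergence*

**Mathematics Subject Classification:** *49K40, 90C29, 90C31*

## 1 Introduction

In many constrained optimization models, the feasible set is the solution set of an equilibrium problem and is known only approximately. One then needs to know whether limits of optimal values of the approximate problems are optimal, and whether every optimal value is such a limit. These properties are upper and lower Painlevé-Kuratowski convergence.

For orders given by cones, both questions have a long history. Tanino and Sawaragi [12] studied the semicontinuity of nondominated sets. Huang [7] treated vector-valued and set-valued problems with convergent data, and Lucchetti and Miglierina [9] treated convex problems. Anh et al. [1] considered solution sets of vector quasi-equilibrium problems. In mathematical economics, Walker [13] extended Berge's maximum theorem to relations with open graph; see also the account in [4, Section 6].

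Improvement sets [2, 5] provide orders that need not come from a cone. Stability for these orders was studied by Lalitha and Chatterjee [8], and by Oppezzi and Rossi [10], who applied theorems on sequences of sets to images of functions. Wang, Shao and Peng [14] considered a perturbed set-valued problem (PSOP) with approximate quasi-equilibrium constraints. We take as their main theorem the upper convergence of its three kinds of minimal point sets [14, Theorems 4.2, 4.3 and 4.5]. They prove the weak and Borwein cases by separate arguments and leave the remaining case to a modification of the first.

The purpose of this paper is to prove that theorem by a single short argument. Each of the three notions is minimality with respect to a fixed open set, and such minimality passes to limits directly. The principle that an open relation gives a closed set of optimal points is classical [13]. So is the idea of expressing proper minimality through a larger ordering set [6]. The simplification lies in reducing all three statements to that principle. The proof is self-contained and uses no lemma of [14].

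The three lower convergence statements [14, Theorems 3.8, 5.1 and 5.2] cannot be proved at their printed strength, because they have counterexamples. We give these and correct the two statements on minimal points. The scalarization results of [14] are not considered.

The paper is arranged as follows. Sect. 2 contains the definitions and a lemma on images. Sect. 3 concerns the constraint sets and is independent of what follows. The main theorem is proved in Sect. 4, and lower convergence is treated in Sect. 5.

## 2 Preliminaries

We use the setting of [14]. Let $X,Y,Z,W$ be real Banach spaces, and let $A\subset X$ and $B\subset Z$ be nonempty compact sets. Let $C_Y\subset Y$ and $C_W\subset W$ be closed convex pointed cones with nonempty interior. Fix $e\in\operatorname{int}C_Y$ and a nonempty proper subset $D\subset Y$ with $D+C_Y=D$. For $F\subset W$, write $\operatorname{cone}F=\{\lambda z:\lambda\ge0,\ z\in F\}$.

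**Definition 2.1** ([2, 5]). A nonempty set $E\subset W$ is an *improvement set* if $0\notin E$ and $E+C_W=E$.

From now on $E$ is an improvement set. For arbitrary $F,G\subset W$, put
$$\operatorname{Min}_GF=\{y\in F:\ y-z\notin G\ \text{ for all }z\in F\}.$$

**Definition 2.2** ([8, 14]). The sets of *$E$-minimal*, *weak $E$-minimal* and *Borwein $E$-minimal* points of $F\subset W$ are, respectively,
$$\operatorname{EMin}F=\operatorname{Min}_EF,\qquad \operatorname{EWMin}F=\operatorname{Min}_{\operatorname{int}E}F,$$
$$\operatorname{BEMin}F=\{y\in F:\ \operatorname{cl}\operatorname{cone}(F-y)\cap(-E)=\emptyset\}.$$

Given $K_n:A\rightrightarrows A$, $T_n:A\rightrightarrows B$, $g_n:A\times B\times A\to Y$, $f_n:X\rightrightarrows W$ and $\varepsilon_n\ge0$, the perturbed problem is
$$(PSOP):\qquad \min{}_E\ f_n(x)\quad\text{s.t. }x\in S_n,$$
where
$$S_n=\{x\in K_n(x):\ g_n(x,t,y)+\varepsilon_ne\in D\ \text{ for all }t\in T_n(x),\ y\in K_n(x)\}.$$
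The data of the limit problem carry no index, and $f_n(S_n)=\bigcup_{x\in S_n}f_n(x)$. Note that **every $S_n$ lies in the compact set $A$**. Sects. 4 and 5 use nothing else about the form of $S_n$.

**Definition 2.3** ([11]). For a sequence of sets $F_n$, the set $\liminf F_n$ consists of the limits of sequences with $z_n\in F_n$ for all large $n$. The set $\limsup F_n$ consists of the limits of sequences $z_k\in F_{n_k}$, where $n_1<n_2<\cdots$. We write $F_n\xrightarrow{P.K.}F$ if $\limsup F_n\subseteq F\subseteq\liminf F_n$.

**Definition 2.4** ([11, 14]). Set-valued mappings $H_n$ *converge continuously* to $H$ if
$$\limsup H_n(x_n)\subseteq H(x)\subseteq\liminf H_n(x_n)\qquad\text{whenever }x_n\to x.$$
The first inclusion alone is *outer* continuous convergence, and the second alone is *inner* continuous convergence.

Each inclusion passes to subsequences of $(H_n)$: given points indexed by $n_k$ and tending to $x$, put $x_n=x$ at all other indices.

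The next lemma is known in finite dimensions; see [11, Theorem 5.53(c)] and [3, Remark 2.7]. We include its proof.

**Lemma 2.5.** *If $S_n\xrightarrow{P.K.}S$ and $f_n$ converges continuously to $f$, then $f_n(S_n)\xrightarrow{P.K.}f(S)$.*

*Proof.* Let $z\in f(x)$ with $x\in S$. Choose $x_n\in S_n$ with $x_n\to x$. Then $z\in\liminf f_n(x_n)\subseteq\liminf f_n(S_n)$.

Conversely, let $z_k\to z$ with $z_k\in f_{n_k}(x_k)$ and $x_k\in S_{n_k}\subseteq A$. Along a subsequence, $x_k\to x\in S$. Outer convergence gives $z\in f(x)\subseteq f(S)$. □

## 3 Painlevé-Kuratowski Convergence of the Constraint Sets

This section gives a direct proof of [14, Theorem 3.7], with its hypothesis (iii) read along subsequences, as it is applied in the proof there. Write
$$\operatorname{epi}(-g)=\{(x,t,y,z):z\in-g(x,t,y)+C_Y\}.$$

**Theorem 3.1.** *Let $D$ be closed and $\varepsilon_n\to\varepsilon$. Suppose that*

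(i) *$K_n$ converges continuously to $K$ on $A$;*

(ii) *$T_n$ inner converges continuously to $T$ on $A$;*

(iii) *$g_{n_k}(x_k,t_k,y_k)$ converges whenever $n_1<n_2<\cdots$, $\ x_k,y_k\in K_{n_k}(x_k)$, $\ t_k\in T_{n_k}(x_k)$, and $(x_k,t_k,y_k)$ converges;*

(iv) *$\limsup\operatorname{epi}(-g_n)\subseteq\operatorname{epi}(-g)$.*

*Then $\limsup S_n\subseteq S$.*

*Proof.* Let $x_k\in S_{n_k}$ tend to $x$. By (i), $x\in K(x)$. Given $t\in T(x)$ and $y\in K(x)$, choose $t_k\in T_{n_k}(x_k)$ and $y_k\in K_{n_k}(x_k)$ tending to $t$ and $y$. By (iii), $v=\lim g_{n_k}(x_k,t_k,y_k)$ exists. Since $D$ is closed, $v+\varepsilon e\in D$. By (iv), $g(x,t,y)\in v+C_Y$. Hence $g(x,t,y)+\varepsilon e\in D+C_Y=D$, and so $x\in S$. □

The inclusion $S\subseteq\liminf S_n$ asserted in [14, Theorem 3.8] can fail.

**Example 3.1.** Let $X=Y=Z=\mathbb R$, $D=C_Y=\mathbb R_+$, $e=1$, $K_n=K\equiv A=[0,1]$ and $T_n=T\equiv B=\{0\}$. Put
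$$\varepsilon_n=\frac1n,\qquad\varepsilon=0,\qquad g_n(x,t,y)=-\frac{2x}{n},\qquad g=0.$$
The constraint mappings are constant and compact-valued, $\varepsilon_n\searrow\varepsilon$, and the continuous functions $g_n$ converge uniformly to $g$. Thus all hypotheses of [14, Theorem 3.8] hold. However, $S_n=[0,\frac12]$ and $S=[0,1]$.

The theorems on minimal points take $S_n\xrightarrow{P.K.}S$ as a hypothesis, both here and in [14], so this example does not affect them.

## 4 Upper Painlevé-Kuratowski Convergence of Minimal Points for (PSOP)

The following classical argument is the only passage to the limit that we need for minimal points.

**Lemma 4.1.** *If $G\subset W$ is open and $F_n\xrightarrow{P.K.}F$, then $\limsup\operatorname{Min}_GF_n\subseteq\operatorname{Min}_GF$.*

*Proof.* Let $y_k\in\operatorname{Min}_GF_{n_k}$ tend to $y$. Then $y\in F$. Given $z\in F$, choose $z_n\in F_n$ tending to $z$. The points $y_k-z_{n_k}$ lie in the closed set $W\setminus G$, and hence so does their limit $y-z$. □

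We now prove the main theorem, which contains [14, Theorems 4.2, 4.3 and 4.5].

**Theorem 4.2.** *Suppose that the sets $S_n$ lie in the compact set $A$, that $S_n\xrightarrow{P.K.}S$, and that $f_n$ converges continuously to $f$. Then*

(i) $\limsup\operatorname{EWMin}f_n(S_n)\subseteq\operatorname{EWMin}f(S)$.

*If $E$ is open, then also*

(ii) $\limsup\operatorname{EMin}f_n(S_n)\subseteq\operatorname{EMin}f(S)$;

(iii) $\limsup\operatorname{BEMin}f_n(S_n)\subseteq\operatorname{BEMin}f(S)$.

*Proof.* By Lemma 2.5, Lemma 4.1 applies to $F_n=f_n(S_n)$ and $F=f(S)$. Taking $G=\operatorname{int}E$ gives (i), which is also (ii) when $E$ is open.

For (iii), take the open set $G=\bigcup_{\lambda>0}\lambda E$. Let $y\in M\subset W$. The open set $-E$ misses $\operatorname{cl}\operatorname{cone}(M-y)$ exactly when it misses $\operatorname{cone}(M-y)$. Since $0\notin E$, this means that $\lambda(y-z)\notin E$ for all $\lambda>0$ and $z\in M$. Therefore
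$$\operatorname{BEMin}M=\operatorname{Min}_GM\qquad\text{for every }M\subset W,\tag{4.1}$$
and Lemma 4.1 gives (iii). □

**Remark 4.3.** The proof uses neither compact values nor the cone $C_W$. For (i) alone, it is the limiting argument of [14] in direct form. The removal of the closure in (iii) is also implicit in [14, (4.4)]. Absorbing the multiplier $\lambda$ into the ordering set, as in (4.1), makes the separate convergence proof for Borwein points unnecessary.

Besides the compactness of $A$, [14] assumes that the sets $S_n$ are uniformly bounded for large $n$. In finite dimensions this boundedness suffices by itself, since it places those sets in a compact ball. In general it does not.

**Example 4.1.** Let $X=\ell^2$ with unit vectors $e_n$, and let $W=\mathbb R$, $C_W=\mathbb R_+$ and $E=(0,\infty)$. Put $S_n=\{0,e_n\}$, $S=\{0\}$ and $f_n(x)=f(x)=\{-\|x\|\}$. Then $S_n\xrightarrow{P.K.}S$ and $f_n$ converges continuously to $f$. All three minimal point sets equal $\{-1\}$ for $f_n(S_n)$ and $\{0\}$ for $f(S)$.

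Lemma 4.1 also yields the remaining upper convergence result, [14, Theorem 4.4]. Put
$$\Gamma_n=\{(x,w):x\in S_n,\ w\in f_n(x)+C_W\},$$
and define $\Gamma$ in the same way from $S$ and $f$. The hypothesis $(S_n,f_n)\xrightarrow{P.K.}(S,f)$ of [7, 14] means that $\Gamma_n\xrightarrow{P.K.}\Gamma$.

**Theorem 4.4.** *If the sets $S_n$ lie in the compact set $A$ and $\Gamma_n\xrightarrow{P.K.}\Gamma$, then*
$$\limsup\operatorname{EWMin}(f_n(S_n)+C_W)\subseteq\operatorname{EWMin}(f(S)+C_W).$$

*Proof.* The sets $F_n=f_n(S_n)+C_W$ and $F=f(S)+C_W$ are the projections of $\Gamma_n$ and $\Gamma$ to $W$. Hence $F\subseteq\liminf F_n$. If $(x_k,w_k)\in\Gamma_{n_k}$ and $w_k\to w$, then $x_k\to x$ along a subsequence, so $(x,w)\in\Gamma$ and $w\in F$. Thus $F_n\xrightarrow{P.K.}F$. Apply Lemma 4.1 with $G=\operatorname{int}E$. □

## 5 Lower Painlevé-Kuratowski Convergence of Minimal Points for (PSOP)

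Theorem 5.1 of [14] asserts that $\operatorname{EMin}f(S)\subseteq\liminf\operatorname{EMin}f_n(S_n)$. Its hypotheses are that $E$ is closed, the uniformly bounded sets $S_n$ converge to $S$, and $f_n$ converges continuously to $f$ with compact values. Theorem 5.2 of [14] asserts the same inclusion for $\operatorname{BEMin}$. It assumes in addition that each $\operatorname{BEMin}f_n(S_n)$ is nonempty and that a radial condition holds. The strongest reading of that condition, with one bound for all points of $E$, is
$$E=\bigcup_{\lambda\ge1}\lambda E^*,\qquad E^*=\{w\in\partial E:\|w\|\le m\}\ \text{ for some }m<\infty.\tag{5.1}$$
Both assertions are false.

**Example 5.1.** Let $X=W=\mathbb R$, $C_W=\mathbb R_+$, $E=[1,\infty)$ and $S_n=S=\{0\}$. Put $f\equiv\{0\}$ and $f_n\equiv\{0,-n\}$. The values are compact, $f_n$ converges continuously to $f$, and (5.1) holds with $m=1$. However,
$$\operatorname{EMin}f(S)=\operatorname{BEMin}f(S)=\{0\},\qquad \operatorname{EMin}f_n(S_n)=\operatorname{BEMin}f_n(S_n)=\{-n\}.$$

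The error comes from [14, Lemma 3.2(ii)], which extracts a convergent subsequence from any $z_n\in f_n(x_n)$ with $x_n\to x$. The choice $z_n=-n$ refutes that lemma. We therefore assume the required compactness explicitly:

**(R)** Every sequence $z_k\in f_{n_k}(S_{n_k})$, with $n_1<n_2<\cdots$, has a convergent subsequence.

This holds, for instance, if $W$ is finite-dimensional and the images $f_n(S_n)$ are uniformly bounded for large $n$. Conditions of this type are standard; see [3, Definition 2.5 and Remark 2.9]. With (R), the argument of [14] for $E$-minimal points is valid.

**Theorem 5.1.** *Suppose that $S_n\xrightarrow{P.K.}S$, that $f_n$ converges continuously to $f$, and that (R) holds. If $E$ is closed, then*
$$\operatorname{EMin}f(S)\subseteq\liminf\operatorname{EMin}f_n(S_n).$$

*Proof.* Let $y\in\operatorname{EMin}f(S)$. By Lemma 2.5, there are $y_n\in f_n(S_n)$ tending to $y$. If infinitely many $y_n$ are not $E$-minimal, then $y_{n_k}-z_k\in E$ for some $z_k\in f_{n_k}(S_{n_k})$. By (R) and Lemma 2.5, a subsequence of $(z_k)$ tends to some $z\in f(S)$. Then $y-z\in E$, a contradiction. □

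For Borwein points, adding (R) is not enough.

**Example 5.2.** Let $W=\mathbb R^3$ with the maximum norm, $C_W=\mathbb R^3_+$ and $S_n=S=\{0\}$. Put
$$Q=\{w:w_1+w_2\ge0,\ w_3\ge0\},\qquad E=\{w\in Q:\max_iw_i\ge1\}.$$
On $Q$ we have $\max_iw_i=\|w\|$. Hence $E$ is a closed improvement set, $\operatorname{cone}E=Q$, and (5.1) holds with $m=1$. Let $p=(1,0,-1)$ and $u=(1,-1,0)$, and define
$$f\equiv\{0,p\},\qquad f_n\equiv\{0,u/n,p\}.$$
Then $f_n$ converges continuously to $f$, and (R) holds.

A point $y$ of a finite set is Borwein $E$-minimal exactly when $y-z\notin Q$ for every other point $z$ of that set. Since $\pm u\in Q$, while $\pm p\notin Q$ and $p-u/n\notin Q$, we obtain
$$\operatorname{BEMin}f(S)=\{0,p\},\qquad\operatorname{BEMin}f_n(S_n)=\{p\}.$$

The proof in [14] tacitly assumes that a point which is not Borwein minimal is dominated by one that is. Domination properties are a classical tool for lower stability [12]. The next theorem identifies the form that is needed here.

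**Theorem 5.2.** *Suppose that $S_n\xrightarrow{P.K.}S$, that $f_n$ converges continuously to $f$, and that (R) holds. Assume that $Q=\operatorname{cone}E$ is closed. Then $\operatorname{BEMin}f(S)\subseteq\liminf\operatorname{BEMin}f_n(S_n)$ if and only if*
$$\operatorname{BEMin}f(S)\subseteq\liminf\big(\operatorname{BEMin}f_n(S_n)+Q\big).\tag{5.2}$$
*In particular, both inclusions hold if $f_n(S_n)\subseteq\operatorname{BEMin}f_n(S_n)+Q$ for all large $n$.*

*Proof.* Condition (5.2) is necessary because $0\in Q$.

Assume (5.2) and let $y\in\operatorname{BEMin}f(S)$. Choose $z_n\in\operatorname{BEMin}f_n(S_n)$ and $q_n\in Q$ with $z_n+q_n\to y$. Let $z$ be any cluster point of $(z_n)$. Then $z\in f(S)$ by Lemma 2.5, and $y-z\in Q$ because $Q$ is closed. If $z\ne y$, a positive multiple of $z-y$ lies in $-E$, contrary to the choice of $y$. So $y$ is the only possible cluster point, and (R) gives $z_n\to y$.

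The last assertion follows from $f(S)\subseteq\liminf f_n(S_n)$. □

**Remark 5.3.** If $E$ is closed and satisfies (5.1), then $\operatorname{cone}E$ is closed. Indeed, $\operatorname{cone}E=\operatorname{cone}E^*$, and the norms of points of $E^*$ lie between $\operatorname{dist}(0,E)>0$ and $m$. Suppose that $\lambda_kw_k\to q\ne0$ with $\lambda_k\ge0$ and $w_k\in E^*$. Along a subsequence, $\lambda_k\to\lambda\in(0,\infty)$, and then $w_k\to q/\lambda\in E$.
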